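# Data-Driven Abstraction for Measurable Disturbances from Constant-Disturbance Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growth bounds of an unknown system $\dot x=f(x,u)+w$ can be learned from experiments in which the disturbance is constant during each sampling period. We ask what such experiments reveal about disturbances that vary within the period. Suppose that $f$ is continuously differentiable and that the Jacobian of the sampled map with respect to the constant disturbance is invertible. We derive a differential equation, involving only Jacobians of the sampled map, for a constant that reproduces the effect of a given measurable disturbance. Consequently, for trajectories staying in the tested region, an abstraction valid for constant disturbances of amplitude $r$ is valid for all measurable disturbances of amplitude $r/\rho$. The factor $\rho$ is explicit and needs no bound on $f$, on its derivatives, or on the sampling time. Its formula is optimal in dimension three. Finitely many experiments certify it, given a Lipschitz constant for the Jacobians. We also determine the best dimension-independent factor when only a global Lipschitz constant $L$ of $f$ is known. It is given by Dawson's integral, and is finite exactly when $L$ times the sampling time is below $3.4161\ldots$

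## I. Introduction

Abstraction-based controller design replaces a continuous system by a finite model that overapproximates its sampled behaviour. The overapproximation is usually computed from a growth bound. With a known vector field, this bound covers every measurable disturbance in a given box [2]. Kazemi et al. [1] learn a growth bound from trajectories instead. They hold the disturbance constant during each sampling period so that the sample space has finite dimension, and leave richer disturbances to future work.

The restriction matters. In the power system of [1], a disturbance that switches sign once moves one state variable about 45% further than any constant disturbance does (Section VII). One response is to sample richer signals. We ask a different question: **do the constant-disturbance experiments already bound the effect of all other disturbances, and at what price?**

Let $\varphi(x,c)$ be the state reached from $x$ after the sampling time $\tau$ under the constant disturbance $c$. Let $M$ and $G$ be its Jacobians in $x$ and $c$. The first three results below concern $C^1$ vector fields with $G$ invertible, and trajectories that stay in the tested region. All norms are infinity norms.

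1. Suppose that, on the tested states and constants, $\|G^{-1}M\|\le\alpha$ and the logarithmic norm of $G^{-1}(I-M)$ is at most $\lambda$. Put
$$\rho=\alpha\int_0^\tau e^{\lambda s}\,ds.$$
If the tested constants fill the ball of radius $r$, then each measurable disturbance of amplitude $r/\rho$ has exactly the same endpoint as one of them (Theorem 1 and Corollary 1).
2. The Jacobians at $c=0$ alone give a growth bound for measurable disturbances. Thus arbitrarily small constant test signals suffice (Theorem 2).
3. The formula for $\rho$ cannot be improved in dimension three. Exponential dependence on $\tau\|G^{-1}\|$ is unavoidable, and the Lipschitz constant of $\varphi$ estimated in [1] gives no bound by itself (Theorems 3 and 4).
4. If we only know that $f$ is globally $L$-Lipschitz, the best factor valid in all dimensions is $F(\zeta)/(\zeta F'(\zeta))$ for $L\tau<3.4161\ldots$, where $F$ is Dawson's integral and $\zeta=\sqrt{L\tau}/2$. From that threshold on, no such factor exists (Theorem 5).

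Section II states the problem. Section III constructs the equivalent constant, and Section IV applies it to abstraction. Section V proves optimality, and Section VI treats a known Lipschitz constant. Section VII revisits two case studies of [1], and Section VIII concludes.

**Related Work.** Data-driven abstractions are surveyed in [3]. The closest comparisons between classes of disturbances that we know of require information about the vector field. Živanović Gonzalez et al. [4] replace a measurable input by a finitely parameterised one and add an error term. For constant inputs this term has order $L\tau^2$ times the amplitude. Yu and Wang [5] compare measurable disturbances with jumps added at the sampling instants, using factors that depend on $L\tau$ and whose first-order rate is sharp. Bourdin and Trélat [6] show that, under a regularity condition, a reachable point is also reached by piecewise constant inputs on every sufficiently fine partition. Our first result gives exact endpoints with one constant per period, at a prescribed sampling time, from the sampled map alone. It does not identify $f$, a task that is subject to aliasing [7].

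Several ingredients are classical. Identity (3) below is the invariance of a vector field under its own flow, also called Julia's equation. Theorem 2 uses the Alekseev–Gröbner formula [8]. For linear systems, singularity of $G$ is an instance of pathological sampling [9]. The operator in the upper bound of Theorem 5 comes from Samoilenko's method for periodic solutions [10], where $3.4161\ldots$ is known as a convergence constant (see [11] for the history of the method). Our contribution there is the resulting factor and the construction showing that it is optimal.

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $|\cdot|$ for the entrywise absolute value, and $\Omega_r$ for the closed ball of radius $r$ about the origin. The logarithmic norm is $\mu(A)=\max_i(A_{ii}+\sum_{j\ne i}|A_{ij}|)$. We write $A\preceq\Lambda$ if $A_{ii}\le\Lambda_{ii}$ for all $i$ and $|A_{ij}|\le\Lambda_{ij}$ for $i\neq j$. In that case $e^{\Lambda t}$ is non-negative for $t\ge0$.

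We use two standard estimates for $\dot z=A(t)z+b(t)$ with bounded measurable coefficients [2], [8]. If $\mu(A(t))\le\lambda$, respectively $A(t)\preceq\Lambda$, then
$$\|z(t)\|\le e^{\lambda t}\|z(0)\|+\int_0^te^{\lambda(t-s)}\|b(s)\|\,ds,\qquad |z(t)|\le e^{\Lambda t}|z(0)|+\int_0^te^{\Lambda(t-s)}|b(s)|\,ds. \tag{1}$$

**Control Systems.** The control input is constant during each period of length $\tau$. We fix its value, omit it from the notation, and consider
$$\dot x(t)=f(x(t))+w(t),\qquad w(t)\in W. \tag{2}$$
The state space $X\subset\mathbb R^n$ and the disturbance set $W\ni0$ are compact. Except in Section VI, $f:\mathbb R^n\to\mathbb R^n$ is $C^1$. An *admissible trajectory* is a solution of (2) on $[0,\tau]$, with $w$ measurable, that stays in $X$.

**Sampled Map.** Let $\varphi(x,c)$ be the value at time $\tau$ of the solution from $x$ with $w\equiv c$. This solution is allowed to leave $X$. The map $\varphi$ is $C^1$ on its open domain. Put
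$$M=D_x\varphi,\qquad G=D_c\varphi,\qquad P=G^{-1}(I-M),\qquad Q=G^{-1}M,$$
the last two wherever $G$ is invertible. Under a constant disturbance the velocity solves the variational equation. Hence
$$M(x,c)\,(f(x)+c)=f(\varphi(x,c))+c. \tag{3}$$

**Growth Bounds.** As in [1], a growth bound for a cell with centre $\hat x$ and a class of trajectories is a function $\kappa$ with
$$|x(\tau)-\varphi(\hat x,0)|\le\kappa(|x(0)-\hat x|)$$
for all trajectories of the class that start in the cell.

### B. Problem Statement

An experiment returns $\varphi(x,c)$ for a chosen pair $(x,c)$. Let $C\ni0$ be a compact convex set of test disturbances.

**Assumption 1.** The map $\varphi$ is defined, and $G$ is invertible, at every point of $X\times C$.

**Definition 1.** A vector $c$ is an *equivalent constant* of a solution $x(\cdot)$ if $\varphi(x(0),c)=x(\tau)$. The set $C$ *covers* $W$ if every admissible trajectory has an equivalent constant in $C$.

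> **Problem 1 (Certification from constant disturbances).**
>
> **Inputs:** The sampled map on $X\times C$, with $f$ unknown.
>
> **Outputs:** A set $W$ covered by $C$, and a growth bound for all admissible trajectories.

## III. Equivalent Constant Disturbances

Consider the auxiliary linear system
$$\dot z(s)=P(\xi(s),\eta(s))\,z(s)+Q(\xi(s),\eta(s))\,v(s),\qquad z(0)=0. \tag{4}$$
Let $Z$ be the set of all its values $z(s)$, $0\le s\le\tau$, over measurable signals $(\xi,\eta,v)$ with values in $X\times C\times W$. This set depends on $f$ only through the sampled map.

**Theorem 1.** *Under Assumption 1, if $Z\subseteq C$, then every admissible trajectory has an equivalent constant in $Z$. In particular, $C$ covers $W$.*

*Proof.* Let $x(\cdot)$ be admissible, with disturbance $w$. Let $\pi$ be the Euclidean projection onto $C$, and consider
$$\dot z=P(x(\tau-s),\pi z)\,z+Q(x(\tau-s),\pi z)\,w(\tau-s),\qquad z(0)=0.$$
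The right-hand side is measurable in $s$, continuous in $z$, and of linear growth. By Carathéodory's theorem there is a solution on $[0,\tau]$. It solves an instance of (4), so $z(s)\in Z\subseteq C$ and $\pi z=z$.

Put $c(t)=z(\tau-t)$. With $M$ and $G$ evaluated at $(x(t),c(t))$, we have
$$G\dot c=(M-I)c-Mw,\qquad c(\tau)=0. \tag{5}$$
The function $y(t)=\varphi(x(t),c(t))$ is absolutely continuous. By (5) and (3), for almost every $t$,
$$\dot y=M(f(x)+w)+G\dot c=M(f(x)+c)-c=f(y).$$
Thus $y$ is an undisturbed solution, and $y(\tau)=\varphi(x(\tau),0)$. The undisturbed solution starting from $x(\tau)$ has the same value at time $\tau$. By uniqueness the two coincide. Therefore $x(\tau)=y(0)=\varphi(x(0),c(0))$, with $c(0)\in Z$. ∎

**Remark 1.** Switch the disturbance off at time $\tau$, and slide a window of length $\tau$ along the trajectory. Then $c(t)$ is an equivalent constant for the window $[t,t+\tau]$. Equation (5) describes how it changes, and the unknown drift cancels.

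**Remark 2.** If $f(x)=Ax+b$, then $P=-A$ and $Q=G^{-1}e^{A\tau}$. So $Z$ consists of the vectors $G^{-1}\int_0^\tau e^{A(\tau-t)}w(t)\,dt$. These are exactly the equivalent constants of the solutions of (2).

**Corollary 1.** *Under Assumption 1, $C$ covers $W$ in each of the following cases, where the matrix bounds are required on $X\times C$.*

*(a) $W=\Omega_{\bar w}$, $\|Q\|\le\alpha$, $\mu(P)\le\lambda$, and $C\supseteq\Omega_{\rho\bar w}$ with*
$$\rho=\alpha\int_0^\tau e^{\lambda s}\,ds. \tag{6}$$

*(b) $W=[-\bar w,\bar w]$ for a vector $\bar w\ge0$, $|Q|\le\bar Q$, $P\preceq\Lambda$, and $C\supseteq[-\bar c,\bar c]$ with $\bar c=\int_0^\tau e^{\Lambda s}ds\,\bar Q\bar w$.*

*(c) $W=\Omega_{\bar w}$, $\|M\|\le L_\varphi$, $\|G^{-1}\|\le\nu$, and $C\supseteq\Omega_{\rho\bar w}$ with $\rho=e^{(1+L_\varphi)\nu\tau}-1$.*

*Proof.* For (a) and (b), applying (1) to (4) gives $Z\subseteq C$. For (c), use (a) with $\alpha=\lambda=(1+L_\varphi)\nu$. ∎

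## IV. Data-Driven Abstraction

### A. Transfer of guarantees

**Corollary 2.** *Suppose that $C$ covers $W$ for every control value in use.*

*(a) A growth bound for constant disturbances in $C$ is a growth bound for all admissible trajectories.*

*(b) Suppose a sampled-data controller enforces a specification on the sampled states against all disturbances in $C$ that are constant on each period. Then the specification holds on every closed-loop trajectory that stays in $X$ and has a measurable disturbance in $W$.*

*Proof.* Replace the disturbance on each period by an equivalent constant. By induction on the periods, this changes neither the sampled states nor the inputs chosen by the controller. ∎

There is no loss with the horizon. If the guarantee for $C$ holds with some confidence, as in [1], the guarantee for $W$ holds with the same confidence.

### B. Growth bound from small test disturbances

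Corollary 1 generally calls for test disturbances larger than the real ones. For a growth bound this can be avoided.

**Lemma 1.** *Consider $\dot y=A(t)y+w$ with $A$ continuous. Let $S$ be an invertible solution of $\dot S=-SA$, and put $H(t)=\int_t^{t+\tau}S(s)\,ds$. Then $\frac d{dt}(Sy)=Sw$, and the sampled map from time $t$ to $t+\tau$ has Jacobians*
$$M_t=S(t+\tau)^{-1}S(t),\qquad G_t=S(t+\tau)^{-1}H(t).$$
*If $G_t$ is invertible, then $P_t=H(t)^{-1}\dot H(t)$ and $Q_t=H(t)^{-1}S(t)$.*

*Proof.* The first identity is the product rule. Integrating it with $w$ constant gives $M_t$ and $G_t$. The rest follows from $\dot H(t)=S(t+\tau)-S(t)$. ∎

**Theorem 2.** *Let Assumption 1 hold with $C=\{0\}$, and suppose that on $X\times\{0\}$*
$$-P\preceq\Lambda,\qquad |Q|\le\bar Q,\qquad |Q^{-1}|\le\bar R.$$
*Let $W=[-\bar w,\bar w]$, and suppose that all solutions of (2) from $x_0$ stay in $X$ on $[0,\tau]$. Then they all satisfy*
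$$|x(\tau)-\varphi(x_0,0)|\le\theta_2:=\bar R\int_0^\tau e^{\Lambda s}\,ds\;\bar Q\,\bar w. \tag{7}$$

*Proof.* Let $\phi_s$ be the undisturbed flow. Differentiating $\phi_{\tau-t}(x(t))$ in $t$ gives
$$x(\tau)-\varphi(x_0,0)=\int_0^\tau D\phi_{\tau-t}(x(t))\,w(t)\,dt. \tag{8}$$
Fix $t$ and put $\xi(s)=\phi_s(x(t))$. For $0\le s\le\tau-t$ we have $\xi(s)\in X$, because this point is reached from $x_0$ by switching $w$ off at time $t$. By Assumption 1, $\xi$ extends for a further time $\tau$.

Apply Lemma 1 with $A(s)=Df(\xi(s))$ and $S(0)=I$. By the variational equations, $P_s=P(\xi(s),0)$ and $Q_s=Q(\xi(s),0)$ for $0\le s\le\tau-t$. The matrix $Y=H^{-1}$ satisfies $\dot Y=-P_sY$ and $Y(0)=Q_0$. Applying (1) to each column gives $|Y(s)|\le e^{\Lambda s}\bar Q$. Hence
$$|D\phi_s(x(t))|=|S(s)^{-1}|=|Q_s^{-1}Y(s)|\le\bar R\,e^{\Lambda s}\bar Q.$$
Take $s=\tau-t$ and substitute in (8). ∎

On a cell of such initial states, adding $\theta_2$ to any growth bound of the undisturbed system gives one for all measurable disturbances. Formula (7) is a model-free counterpart of the disturbance term in [2], with $G^{-1}(M-I)$ in place of $Df$.

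### C. Certification from finitely many experiments

Let $X$ and $C$ be boxes with non-empty interior, and divide $X\times C$ by a grid with sides at most $\delta$. In each cell, form matrices $\hat M,\hat G$ from the difference quotients of $\varphi$ along the $2n$ edges at one corner. When $\hat G$ is invertible, put $\hat P=\hat G^{-1}(I-\hat M)$ and $\hat Q=\hat G^{-1}\hat M$.

**Proposition 1.** *Suppose that $M$ and $G$ are defined and $L_2$-Lipschitz on $X\times C$, and put $\gamma=nL_2\delta$. If a cell passes the test $\epsilon:=2\gamma\|\hat G^{-1}\|\le1$, then $G$ is invertible throughout it, and*
$$\|P-\hat P\|\le\epsilon(1+\|\hat P\|),\qquad\|Q-\hat Q\|\le\epsilon(1+\|\hat Q\|). \tag{9}$$
*If Assumption 1 holds, all cells pass for small $\delta$, and these errors are $O(\delta)$.*

*Proof.* Each entry of $\hat M$ or $\hat G$ is the average of the true entry along an edge. Hence $\|M-\hat M\|\le\gamma$ and $\|G-\hat G\|\le\gamma$ on the cell. The Neumann series gives $\|G^{-1}\|\le2\|\hat G^{-1}\|$. Now (9) follows from
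$$G(P-\hat P)=(\hat M-M)+(\hat G-G)\hat P,\qquad G(Q-\hat Q)=(M-\hat M)+(\hat G-G)\hat Q.$$
Under Assumption 1, compactness bounds $M$ and $G^{-1}$. So $\hat G^{-1}$, $\hat P$ and $\hat Q$ are uniformly bounded for small $\delta$. ∎

For a fixed system this takes $O(\delta^{-2n})$ experiments, the same exponent as in the scenario program of [1]. Theorem 2 needs only $O(\delta^{-n})$: take $C=[0,\delta]^n$, and bound $Q^{-1}=M^{-1}G$ by exchanging the roles of $M$ and $G$. The constant $L_2$ belongs to the sampled map. Overestimating it increases the number of experiments but does not change the limiting factor.

> **Algorithm 1: Certified synthesis**
>
> **Data:** $X$, $C=\Omega_r$, $L_2$, and a finite set of control values.
>
> 1. For each control value, refine the grid until all cells pass the test.
> 2. Let $\alpha$ be the maximum of $\|\hat Q\|+\epsilon(1+\|\hat Q\|)$ over cells and control values.
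> 3. Let $\lambda$ be the maximum of $\mu(\hat P)+\epsilon(1+\|\hat P\|)$, and compute $\rho$ by (6).
> 4. Build an abstraction and a controller for constant disturbances in $\Omega_r$, for example as in [1].
>
> **Result:** The guarantees of Corollary 2 for $W=\Omega_{r/\rho}$.

## V. Optimality of the Certificate

Rescaling time by $\tau$ and the state by $\tau\bar w$, we take $\tau=\bar w=1$ in the remaining proofs. Our examples are time-varying linear systems, made autonomous by a fast clock.

**Lemma 2.** *Let $A:\mathbb R\to\mathbb R^{m\times m}$ be smooth, $\lambda\in\mathbb R$ and $r\ge1$. There are smooth vector fields $f_V$ and boxes $X_V$ in $\mathbb R^{m+1}$, with coordinates $(y,s)$, such that the following hold as $V\to\infty$.*

*(i) Solutions from the origin with disturbance in $\Omega_1$ stay in $X_V$ on $[0,1]$.*

*(ii) Starting from the origin, $y(1)$ converges to the corresponding endpoint of $\dot y=A(t)y+w$, uniformly over disturbances in $\Omega_r$.*

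*(iii) Uniformly on $X_V\times\Omega_r$, each point has a $t\in[0,1]$ with*
$$M=\operatorname{diag}(M_t,e^{-\lambda})+O(1/V),\qquad G=\operatorname{diag}\Big(G_t,\int_0^1e^{-\lambda s}ds\Big)+O(1/V).$$

*(iv) If $\lambda=0$, then $f_V$ has global Lipschitz constant at most $\sup\|A\|+O(1/V)$.*

*Proof.* Put $k(t)=\int_0^te^{-\lambda s}ds$. Multiplying $A\circ k^{-1}$ by a cutoff gives a smooth, compactly supported $\tilde A$ with $\tilde A(k(t))=A(t)$ on $[0,2]$ and $\sup\|\tilde A\|\le\sup\|A\|$. Define
$$f_V(y,s)=\big(\tilde A(s/V)\chi(y),\;V-\lambda s\big),\qquad X_V=\Omega_R\times[0,Vk(1)+R].$$
Here $\chi$ is a smooth, bounded, 1-Lipschitz coordinatewise saturation with $\chi(0)=0$. This gives (iv).

Since $\|\chi(y)\|\le\|y\|$, Grönwall's inequality bounds $y$ on $[0,1]$ independently of $V$ and $\chi$. From the origin with disturbance in $\Omega_1$, we have $|s(t)-Vk(t)|\le k(t)$. So a fixed large $R$ gives (i) for $V\ge1$. Next choose $\chi$ to be the identity on a box whose interior contains all values of $y$ reachable within time one from $X_V$ with disturbance in $\Omega_r$.

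For an initial state in $X_V$, choose $t\in[0,1]$ with $s(0)/V=k(t)+O(1/V)$, taking $t=0$ at the origin. For $0\le t'\le1$,
$$s(t')/V=e^{-\lambda t'}k(t)+k(t')+O(1/V)=k(t+t')+O(1/V).$$
Along the solution, therefore, $\tilde A(s/V)=A(t+t')+O(1/V)$ and $Df_V=\operatorname{diag}(A(t+t'),-\lambda)+O(1/V)$. Grönwall's inequality for the state and variational equations gives (ii) and (iii). ∎

We use one consequence twice. Suppose that a disturbance in $\Omega_1$ steers the linear system from the origin to a point outside the compact set $G_0\Omega_{\rho'}$, where $\rho'\le r$. By (i) and (ii), $\Omega_{\rho'}$ does not cover $\Omega_1$ for $f_V$ when $V$ is large.

**Theorem 3.** *Let $\alpha,\lambda$ be such that the factor $\rho$ in (6) exceeds one, and let $0<\rho'<\rho$. There are a smooth system in $\mathbb R^3$ and a box $X$ that satisfy the hypotheses of Corollary 1(a) with $C=\Omega_{\rho\bar w}$, but for which $\Omega_{\rho'\bar w}$ does not cover $\Omega_{\bar w}$.*

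*Proof.* Choose $\alpha_0<\alpha$ and $\lambda_0<\lambda$ such that $\rho_0:=\alpha_0h>\max(1,\rho')$, where $h=\int_0^1e^{\lambda_0s}ds$. Choose a smooth 1-periodic function $p$ with
$$\int_0^1p=0,\qquad |p(t)|\le(\rho_0-1)e^{\lambda_0t}\ \text{ on }[0,1],\qquad\int_0^1|p|>(\rho'-1)h.$$
To obtain it, split $[0,1]$ into two intervals carrying equal integrals of $e^{\lambda_0t}$. Place in them bumps of equal mass and opposite signs that nearly fill the permitted envelope.

Put
$$S(t)=\begin{pmatrix}e^{\lambda_0t}&p(t)\\0&e^{\lambda_0t}\end{pmatrix},\qquad A=-S^{-1}\dot S.$$
Then $H(t)=he^{\lambda_0t}I$. Lemma 1 gives $P_t=\lambda_0I$ and, for $t\in[0,1]$,
$$\|Q_t\|=(1+e^{-\lambda_0t}|p(t)|)/h\le\alpha_0.$$
Apply Lemma 2 with $\lambda_0$ and $r=\rho$. The clock contributes the diagonal entries $\lambda_0$ to $P$ and $1/h<\alpha_0$ to $Q$. So the hypotheses of Corollary 1(a) hold for large $V$.

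For the linear system, the disturbance $w=(1,\operatorname{sign}p)$ has the unique equivalent constant $H(0)^{-1}\int_0^1Sw$. Its first coordinate is $1+h^{-1}\int_0^1|p|>\rho'$. The consequence of Lemma 2 completes the proof. ∎

**Theorem 4.** *Let $\tau=1$, $W=\Omega_1$, $\omega\ge1$ and $r\ge e^\omega$. There are a smooth system in $\mathbb R^3$ and a box $X$ such that $\varphi$ is 2-Lipschitz and $\|G^{-1}\|\le7\omega$ on $X\times\Omega_r$, while an admissible trajectory from the origin satisfies*
$$\|x(1)-\varphi(0,0)\|>e^\omega.$$
*In particular, this trajectory has no equivalent constant of norm at most $e^\omega/2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by a complex number has norm at most $\sqrt2$ times its modulus. Put
$$b(t)=i\pi t-\omega e^{2\pi it},\qquad S=\dot b\,e^{b},\qquad A=-\dot S/S.$$
The modulus of $\dot b$ lies between $\pi(2\omega-1)$ and $\pi(2\omega+1)$, and is smallest at $t=1$. Since $b(t+1)=b(t)+i\pi$, we have $S(t+1)=-S(t)$ and $H=-2e^b$. Thus
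$$M_t=-1,\qquad G_t=2/\dot b(t),\qquad\|G_t\|\le2\sqrt2/\pi<1,\qquad\|G_t^{-1}\|\le3\pi\omega/\sqrt2<7\omega.$$
Apply Lemma 2 with $\lambda=0$. The clock component of $\varphi$ is exactly $s+V+c_3$, which is 2-Lipschitz. Both bounds on the sampled map therefore hold for large $V$.

Choose $w(t)$ of modulus one so that $S(t)w(t)/S(1)$ is real and positive. By Jensen's inequality, the linear system then reaches
$$y(1)=\int_0^1\frac{|S(t)|}{|S(1)|}\,dt\ge\int_0^1e^{\omega(1-\cos2\pi t)}\,dt>e^\omega.$$
This persists for large $V$ by Lemma 2(ii), whereas the undisturbed solution has $y\equiv0$. The last claim follows from the Lipschitz bound. ∎

So the exponential in Corollary 1(c) is necessary up to a constant in the exponent. Letting $\omega\to\infty$ shows that the Lipschitz constant of $\varphi$ alone does not bound the response to measurable disturbances.

**Remark 3.** Invertibility cannot be dropped. Suppose that $G(x_0,0)$ is singular, and let $S$ belong to the linearisation along the undisturbed solution. Choose $q$ outside the range of $G(x_0,0)$, small enough that $v(t)=S(t)^{-1}S(\tau)q$ lies in $\Omega_1$. The disturbance $\bar wv$ moves the endpoint by $\bar wq+o(\bar w)$. Constants in $\Omega_{\rho\bar w}$ produce displacements within $o(\bar w)$ of that range. Hence every fixed $\rho$ fails for small $\bar w$.

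## VI. The Optimal Factor for a Known Lipschitz Constant

We now drop Assumption 1 and the state constraint, and assume only that $f$ is globally $L$-Lipschitz. Put $\ell=L\tau>0$. Let $\rho_n(\ell)$ be the infimum of the numbers $\rho$ such that, for every such $f$ on $\mathbb R^n$, every solution with disturbance in $\Omega_{\bar w}$ has an equivalent constant in $\Omega_{\rho\bar w}$.

Dawson's integral $F(\zeta)=e^{-\zeta^2}\int_0^\zeta e^{s^2}ds$ satisfies $F'=1-2\zeta F$. The first positive zero of $F'$ is $\zeta_*=0.92413\ldots$ Put $\ell_*=4\zeta_*^2=3.4161\ldots$ and
$$\rho_*(\ell)=\frac{F(\zeta)}{\zeta F'(\zeta)},\quad\zeta=\frac{\sqrt\ell}2,\quad\text{for }\ell<\ell_*;\qquad\rho_*(\ell)=\infty\quad\text{for }\ell\ge\ell_*.$$

**Theorem 5.** *For every $n$ we have $\rho_n(\ell)\le\rho_*(\ell)$. For $n\ge6$,*
$$\rho_n(\ell)\ge\rho_*\Big(\big(1-\tfrac4{n-1}\big)\ell\Big).$$
*Consequently, $\sup_n\rho_n(\ell)=\rho_*(\ell)$ for every $\ell>0$.*

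*Proof.* Fix $\ell<\ell_*$. Define
$$(Ka)(t)=(1-t)\int_0^ta+t\int_t^1a,\qquad (Jv)(t)=(1-t)\int_0^tv-t\int_t^1v.$$
The function $Jv$ vanishes at $0$ and $1$ and has derivative $v-\int_0^1v$. If $\|v\|\le a$ pointwise, then $\|Jv\|\le Ka$ pointwise.

With $s=\zeta(2t-1)$, take $a(t)=F'(s)/F'(\zeta)>0$. Since $F$ is odd, integration gives
$$\int_0^1a=\rho_*(\ell),\qquad \ell\,Ka=\frac{2\zeta F(\zeta)-2sF(s)}{F'(\zeta)}=a-1. \tag{10}$$

*Upper bound.* Let $x(\cdot)$ solve (2) with $\|w\|\le1$. Let $\mathcal D$ be the closed, bounded, convex set of continuous functions $d:[0,1]\to\mathbb R^n$ with $\|d\|\le Ka$ pointwise. For $d\in\mathcal D$, put
$$v_d=w+f(x)-f(x-d).$$
By (10), $\|v_d\|\le1+\ell Ka=a$. So the continuous map $d\mapsto Jv_d$ sends $\mathcal D$ into a uniformly Lipschitz subset of $\mathcal D$. By Schauder's theorem it has a fixed point $d$.

Put $c=\int_0^1v_d$. The function $\xi=x-d$ satisfies $\dot\xi=f(\xi)+c$ and has the same endpoints as $x$. Finally, $\|c\|\le\int_0^1a=\rho_*(\ell)$.

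*Lower bound.* Put $m=n-1\ge5$. The function $\rho_n$ is non-decreasing, and $\rho_*(\ell)\to\infty$ as $\ell\uparrow\ell_*$. It therefore suffices to prove $\rho_n(\ell/(1-4/m))\ge\rho_*(\ell)$ for our fixed $\ell<\ell_*$.

On $[0,\zeta_*]$, $F$ increases and so $F'=1-2\zeta F$ decreases. Thus $F$ is concave there, and
$$\frac{\max a}{\rho_*(\ell)}=\frac{\zeta}{F(\zeta)}\le\frac{\zeta_*}{F(\zeta_*)}=\frac{\ell_*}2. \tag{11}$$
For $j=1,\dots,m$, let $\sigma_j(t)=1$ if $t<j/m$ and $\sigma_j(t)=-1$ otherwise. Put
$$v=a\sigma,\qquad c=\int_0^1v,\qquad d=Jv.$$
Then $c_m=\rho_*(\ell)$. For $0<t\le\frac12$ let $j(t)=\lceil mt\rceil$, and for $\frac12<t<1$ let $j(t)=\lfloor mt\rfloor$. In both cases,
$$Ka(t)-d_{j(t)}(t)=2\min(t,1-t)\left|\int_t^{j(t)/m}a\right|\le\frac{\ell_*}m\,Ka(t).$$
The inequality uses (11) and $Ka(t)\ge\min(t,1-t)\rho_*(\ell)$. Hence $d_{j(t)}(t)>0$, and the formula
$$A(t)y=\ell\,\frac{Ka(t)}{d_{j(t)}(t)}\,y_{j(t)}\,\sigma(t)$$
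defines a measurable matrix function with
$$\sup\|A\|\le\frac{\ell}{1-\ell_*/m}<\frac{\ell}{1-4/m}. \tag{12}$$
By (10), $Ad+\sigma=a\sigma=v$. So $\dot d=Ad+\sigma-c$, with $d(0)=d(1)=0$. Thus $c$ is an equivalent constant for the disturbance $\sigma$ in the system $\dot y=A(t)y+w$.

Fix $0<\rho'<\rho_*(\ell)$. We claim that some disturbance in $\Omega_1$ steers this system from the origin to a point outside $G_0\Omega_{\rho'}$. If $G_0$ is invertible, $\sigma$ does so. Otherwise, take a small $q$ outside the range of $G_0$. It is reached by $w(t)=S(t)^{-1}S(1)q$, where $\dot S=-SA$ and $S(0)=I$.

The claim is stable under small $L^1$ perturbations of $A$. Extending $A$ by zero and mollifying it therefore gives a smooth matrix function with the same property and the same bound (12). Apply Lemma 2 with $\lambda=0$ and $r=\max(1,\rho')$. For large $V$, the field $f_V$ on $\mathbb R^n$ has Lipschitz constant at most $\ell/(1-4/m)$, and $\Omega_{\rho'}$ does not cover $\Omega_1$. Let $\rho'\uparrow\rho_*(\ell)$.

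The last assertion follows by letting $n\to\infty$. ∎

**Remark 4.** We have $\rho_*(\ell)=1+\ell/3+O(\ell^2)$ and $\rho_*(1)\approx1.475$. For linear time-invariant systems, $G$ is invertible whenever $\ell<2\pi$. Nonlinear systems of large dimension thus lose every finite factor well before the first linear resonance.

## VII. Case Studies

The following calculations use the models published in [1].

### A. Three area three machine power system

The reduced model is linear, with $\tau=0.4$, $|w_1|\le0.2$ and $|w_2|\le0.3$. Its last two states satisfy
$$\begin{pmatrix}\dot x_2\\\dot x_3\end{pmatrix}=\begin{pmatrix}-0.3951&0.687\\-0.6869&-0.016\end{pmatrix}\begin{pmatrix}x_2\\x_3\end{pmatrix}+\begin{pmatrix}0.1309&0.1308\\0.0250&0.0233\end{pmatrix}w.$$
Summing the exponential series shows that constant disturbances change $x_3(\tau)$ by at most about $1.34\cdot10^{-3}$. The disturbance equal to $-(0.2,0.3)$ before time $0.12$ and to $(0.2,0.3)$ afterwards changes it by about $1.94\cdot10^{-3}$. Thus the tightest growth bound for constant disturbances fails for measurable ones. This is consistent with [1], whose guarantee concerns piecewise constant disturbances. By Remark 2, system (4) gives the exact set of constants needed.

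### B. Path planning

For a fixed input, the vehicle moves at a constant speed $v_0$, and its heading $x_3$ turns at a constant rate. The Jacobian of $f$ has only two non-zero entries, at positions $(1,3)$ and $(2,3)$, and both are bounded by $v_0$. Let $N$ have ones at these positions and zeros elsewhere.

Write $A(t)$ for the Jacobian along an experiment. Products of such matrices vanish, so
$$P=-\frac1\tau\int_0^\tau A(t)\,dt,\qquad Q=\frac1\tau\Big(I+\int_0^\tau(1-t/\tau)A(t)\,dt\Big).$$
Corollary 1(b) applies at every sampling time, with $\Lambda=v_0N$ and $\bar Q=(I+v_0\tau N/2)/\tau$. It gives
$$\bar c=(I+v_0\tau N)\,\bar w.$$
For the bound $\bar w=(0.01,0,0)$ used in [1], this equals $\bar w$, so no enlargement is needed.

## VIII. Discussion and Future Work

When the sampled map is nondegenerate in the disturbance, constant-disturbance experiments bound the effect of every measurable disturbance on trajectories in the tested region. We gave the optimal enlargement factor in terms of two constants of the sampled map, and the optimal dimension-independent factor in terms of a Lipschitz constant of the vector field.

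The method needs additive test disturbances in all state coordinates. It concerns specifications on sampled states, and the data-based results assume that trajectories remain in $X$ between samples. The exact optimality statements concern equivalent constants, so a smaller enlargement may suffice for a growth bound alone. We have not determined $\rho_n(\ell)$ in each fixed dimension, nor whether (6) can be improved when $X$ is forward invariant.
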